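# On the best possible rate of adaptive grid refinement for probust constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many grid points are needed, in the worst case, to discretize a joint probabilistic constraint indexed by an interval. The inequalities are assumed to be affine in an $s$-dimensional Gaussian vector ($s\ge2$), strictly satisfied at its mean, and of Hölder class $C^\alpha$ in the index, $1<\alpha<2$. For accuracy $\varepsilon$, uniform grids need of the order of $\varepsilon^{-1/\alpha}$ points. Up to a logarithmic factor, the best grids need $\varepsilon^{-\theta}$ points, where
$$\theta=\frac{1-(1-\alpha/2)^{s-1}}{\alpha}.$$
Thus adaptivity improves the exponent in every dimension, but the improvement decays exponentially in $s$. The refinement rule of Berthold, Heitsch, Henrion and Schwientek attains this exponent at any fixed decision, and their full conceptual algorithm attains it on a reservoir sizing problem. The upper bounds come from a stopping criterion with optimal exponent. For index cubes of higher dimension we prove upper and lower bounds which do not match, but show the same exponential decay.

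**Keywords** Probust constraints · Chance constraints · Adaptive discretization · Lower bounds · Polyhedral approximation

**Mathematics Subject Classification** 90C15 · 90C34 · 52A27 · 41A25

## 1 Introduction

An optimization problem with a probabilistic/robust (*probust*) constraint has the form
$$\min\{f(x)\mid \mathbb P(g(x,\xi,t)\le0\ \ \forall t\in T)\ge p,\ x\in X\},\tag{1}$$
with a decision $x\in\mathbb R^n$, an $s$-dimensional random vector $\xi$, a level $p\in(0,1)$ and an infinite index set $T$. A typical example is a reservoir which, with probability $p$, must never run dry during a time horizon $T$. In computations, $T$ is replaced by a finite grid.

Berthold et al. (2022) build this grid by repeatedly adding the index that lowers the probability most. They prove that cluster points of the resulting decisions solve (1), but give no rate. In their experiments the method is much cheaper than uniform refinement, and the advantage can grow with $s$. We ask how much of this advantage can be guaranteed, and whether another selection rule could guarantee more.

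Two kinds of estimates are available. The first uses regularity in the index; see Still (2001) for semi-infinite programs and Azaïs and Chassan (2020) for maxima of smooth Gaussian fields. For $C^\alpha$ data on an interval, such arguments give grids of size $O(\varepsilon^{-1/\alpha})$. The second uses convexity of the set of feasible scenarios and leads to the exponent $(s-1)/2$ of Dudley (1974). There are refinements for nonsmooth planar bodies (Kamenev 2000) and thin bodies (Arya et al. 2023), as well as bounds for Gaussian measure in high dimension (De et al. 2023). For Brownian crossing probabilities, the benefit of non-uniform grids was quantified by Bisewski et al. (2017). For our class of constraints, we know of no published exponent below $\min\{1/\alpha,(s-1)/2\}$.

We show that this exponent is not the true one for any $s\ge3$. We consider constraints affine in a Gaussian vector, strictly satisfied at its mean, with coefficients bounded in $C^\alpha([0,1]^d)$, $1<\alpha<2$. This regularity arises when a filling level is the integral of a Hölder continuous flow. Put
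$$\theta:=\frac d\alpha\bigl(1-\omega^{s-1}\bigr),\quad \omega:=\frac{d(2-\alpha)}{\alpha+d(2-\alpha)},\qquad \underline\theta:=\frac d\alpha\Bigl(1-\bigl(1-\tfrac\alpha2\bigr)^{\lfloor (s-1)/d\rfloor}\Bigr).\tag{2}$$
At a fixed decision, $N$ refinement steps leave an error of at most $N^{-1/\theta}$, up to a logarithmic factor. If $s>d$, there are instances on which every $N$-point grid has error at least $cN^{-1/\underline\theta}$.

For $d=1$, the case implemented by Berthold et al., we have $\theta=\underline\theta$. For example, if $\alpha=3/2$, the optimal orders of convergence for $s=2,3,4$ are $2$, $8/5$ and $32/21$, against $3/2$ for uniform grids. The coefficient curves have covering dimension at most one for every $\alpha$, so these orders cannot be derived from the covering dimension alone.

Two tools in the proof are borrowed: partitions generated by exponential random shifts (Miller et al. 2013), and the parametrization of monotone sets due to Minty (1962). Our stopping criterion is analogous to the estimate of Bárány and Larman (1988), who bound the union of all small caps of a convex body in terms of the volume of one cap.

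Section 2 fixes the setting and treats uniform grids. Section 3 proves the upper bounds. Section 4 applies them to a reservoir model and proves the lower bounds within that model.

## 2 Discretization approaches

### 2.1 Assumptions and radial coordinates

Let $T=[0,1]^d$, $s\ge2$, $1<\alpha<2$ and $\Lambda\ge1$. For a $C^1$ mapping $a$, put
$$\|a\|_\alpha:=\max\Bigl\{\sup|a|,\ \sup|Da|,\ \sup_{t\ne t'}\frac{|Da(t)-Da(t')|}{|t-t'|^{\alpha-1}}\Bigr\}.$$
We assume throughout that, for a continuous mapping $a$,
$$\xi\sim\mathcal N(0,I_s),\qquad g(x,z,t)=\langle a(x,t),z\rangle-1,\qquad \|a(x,\cdot)\|_\alpha\le\Lambda\quad\forall x\in X.\tag{3}$$
An affine Gaussian system takes this form after standardizing $\xi$ and dividing each inequality by its slack at the mean, provided that its coefficients are bounded in $C^\alpha$ and the slack has a positive lower bound.

For $I\subseteq T$, let
$$\varphi(x,I):=\mathbb P(g(x,\xi,t)\le0\ \ \forall t\in I),\qquad \varepsilon(x,I):=\varphi(x,I)-\varphi(x,T),$$
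and let $\operatorname{val}(I)$ be the optimal value of (1) with $I$ in place of $T$. Lebesgue measure is written $|\cdot|$. Positive constants $c,C$ may change from line to line and depend only on $s,d,\alpha,\Lambda$, unless stated otherwise.

We use a flat version of the spheric-radial decomposition. The space $\mathbb R^s$ is the union of $2s$ congruent cones over the facets of $[-1,1]^s$. On the cone over $\{z_s=1\}$, write
$$z=\bar u/y,\qquad \bar u=(u,1),\quad u\in[-1,1]^{s-1},\quad y>0.$$
The inequality with index $t$ becomes $\ell_t(u)\le y$, where $\ell_t(u):=\langle a(x,t),\bar u\rangle$. The Gaussian density becomes the bounded function
$$w(u,y)=(2\pi)^{-s/2}\,y^{-s-1}\exp\bigl(-|\bar u|^2/(2y^2)\bigr).\tag{4}$$
The other cones are treated in the same way.

### 2.2 Uniform discretization schemes

**Proposition 1** *The uniform grid $I$ with $N=(k+1)^d$ points, $k\ge1$, satisfies $\varepsilon(x,I)\le CN^{-\alpha/d}$. Conversely, for every $N$-point grid $I$ there is a system (3) with $\varepsilon(x,I)\ge cN^{-\alpha/d}$.*

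*Proof* The vector $a(x,t)$ is within $Ck^{-\alpha}$ of its multilinear interpolant, which is a convex combination of grid values. Hence $\max_T\ell_t-\max_I\ell_t\le Ck^{-\alpha}$ on each cone. The first claim follows because $w$ is bounded.

Any $N$-point grid misses an open cube $t_0+(0,\sigma)^d\subseteq T$ with $\sigma\ge cN^{-1/d}$. For the second claim, take $a(x,t)=\bigl(\frac12+c\sigma^\alpha\chi((t-t_0)/\sigma)\bigr)e_s$, where $\chi\ge0$ is a smooth bump in $(0,1)^d$. □

### 2.3 Adaptive grid refinement

The conceptual algorithm of Berthold et al. (2022, Algorithm 1) starts from $x^0\in X$ and $I_0=\emptyset$ and alternates two steps.

1. *Lower level.* Choose $t_k$ minimizing $\varphi(x^k,I_k\cup\{t\})$ over $t\in T$, and put $I_{k+1}:=I_k\cup\{t_k\}$.
2. *Upper level.* Let $x^{k+1}$ solve (1) with $I_{k+1}$ in place of $T$.

We assume that both steps are carried out exactly. The lower level computes the *gain*
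$$\gamma(x,I):=\varphi(x,I)-\min_{t\in T}\varphi(x,I\cup\{t\}).$$
Our aim is to bound the unknown error $\varepsilon(x,I)$ by this known quantity.

## 3 Convergence rates for adaptive refinement

Put
$$\beta:=\frac2\alpha-1,\qquad\lambda:=\frac52(2-\alpha),\qquad L(\delta):=\ln(3+1/\delta),\qquad\theta_m:=\frac d\alpha(1-\omega^m).$$
Then $\theta_0=0$, $\theta_{s-1}=\theta$, and
$$(1+d\beta)\,\theta_m=d/\alpha+d\beta\,\theta_{m-1}.\tag{5}$$

We begin with a deterministic problem on $Q=[-1,1]^m$, $m\le s-1$. Let
$$\ell_t(u)=b_0(t)+\langle b(t),u\rangle\quad(t\in T),\qquad \|(b,b_0)\|_\alpha\le\Lambda,\qquad h:=\max_{t\in T}\ell_t.$$
Let $t(u)$ be the lexicographically smallest maximizer at $u$; this is a Borel function of $u$. Fix a continuous convex function $\psi:Q\to\mathbb R$, which will represent the current grid. Put $H:=\max\{h,\psi\}$ and $U:=\{u\in Q\mid h(u)\ge\psi(u)\}$.

For $u\in U$, the function $\ell_{t(u)}$ supports the convex function $H$ at $u$. Define
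$$B(u,v):=H(v)-\ell_{t(u)}(v)\ge0,\qquad R_\Delta(u):=\max\{|v-u|\mid v\in Q,\ B(u,v)\le\Delta\}.$$
Since $h$ and all $\ell_t$ are $\Lambda$-Lipschitz,
$$B(u,v)\le2\Lambda|u-v|\qquad(u,v\in U).\tag{6}$$

Convexity alone only forces $B(u,\cdot)$ to grow linearly away from $u$. The first lemma will give quadratic growth at most points $u$.

**Lemma 1** *Let $m\ge1$, $0<\delta\le1$, $\Delta\ge\delta$ and $D,R>0$. The set $W:=\{u\in U\mid R_\delta(u)\le D,\ R_\Delta(u)\ge R\}$ satisfies*
$$|W|\le C\,L(\delta)^{3/2}\sqrt{\Delta/\delta}\;D/R.$$

*Proof* Let $P\subseteq Q$ be compact and convex with positive diameter. Suppose that $0\le H-\ell\le\Delta'$ on $P$, where $\ell$ is affine and $\Delta'\ge\delta$. We first show that
$$|W\cap P|\le 8m\sqrt{\Delta'/\delta}\ \frac{D}{\operatorname{diam}P}\,|P|.\tag{7}$$

Put $\varrho:=D\sqrt{\Delta'/\delta}\ge D$, and consider a chord of $P$ parallel to a diameter. At distance at least $\varrho$ from its ends, the slopes of $H-\ell$ along the chord lie in $[-\Delta'/\varrho,\Delta'/\varrho]$. Let $u,v\in W$ lie on the chord, with $|u-v|>D$. Convexity and $R_\delta(u)\le D$ give $B(u,v)\ge\delta|u-v|/D$. Hence the slopes of $\ell_{t(u)}$ and $\ell_{t(v)}$ along the chord differ by at least $\delta/D$.

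The middle part of the chord therefore contains at most $1+2\Delta'D/(\varrho\delta)$ points of $W$ at mutual distances exceeding $D$. So $W$ meets the chord in a set of length at most
$$2\varrho+2D\bigl(1+2\Delta'D/(\varrho\delta)\bigr)\le8\varrho.$$
The projection of $P$ along the diameter has measure at most $m|P|/\operatorname{diam}P$, because the Steiner symmetral of $P$ contains a double cone over this projection. Fubini's theorem gives (7).

Now assume $W\neq\emptyset$ and choose a maximal $\delta$-separated set $u_1,\dots,u_M$ in $W$. Then $M\le C\delta^{-m}$, so $K:=2\Lambda+\ln(10M)\le CL(\delta)$. Write $\ell_i:=\ell_{t(u_i)}$. With independent standard exponential variables $Z_i$, put $\tilde\ell_i:=\ell_i+\Delta Z_i$ and
$$P_i:=\{v\in Q\mid \tilde\ell_i(v)\ge\tilde\ell_j(v)\ \forall j,\quad H(v)-\ell_i(v)\le K\Delta\}.$$
These sets are compact and convex. Almost surely, their pairwise intersections are null sets.

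Fix $u\in W$. Conditionally on $(Z_j)_{j\ne i}$, the probability that $\tilde\ell_i(u)$ exceeds all other $\tilde\ell_j(u)$ by at least $\Delta$ is at least $e^{-1}$ times the probability that it is the largest. Summing over $i$, some index leads by $\Delta$ with probability at least $e^{-1}$. Moreover, $\max_jZ_j\le\ln(10M)$ with probability at least $9/10$. Both events thus occur with probability at least $1/4$. Suppose they do, and let $i$ be the leading index.

By (6), $\max_j\ell_j(u)\ge H(u)-2\Lambda\Delta$. Hence $\ell_i(u)\ge H(u)-K\Delta$, and $u\in P_i$. Since $R_\Delta(u_i)\ge R$, there is $v\in Q$ with $B(u_i,v)\le\Delta$ and $|v-u|\ge R/2$. For $j\ne i$, the affine function $\tilde\ell_i-\tilde\ell_j$ is at least $\Delta$ at $u$ and at least $-K\Delta$ at $v$. It follows that $u+(v-u)/(K+1)\in P_i$.

So, with probability at least $1/4$, the point $u$ lies in a set $P_i$ of diameter at least $R/(2K+2)$. Sum (7) over these sets, with $\Delta'=K\Delta$, and take expectations:
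$$|W|/4\le8m\sqrt{K\Delta/\delta}\,(2K+2)(D/R)\,|Q|.\qquad□$$

The next lemma is the only step of the upper bound that uses the Hölder condition on the derivative.

**Lemma 2** *Let $m\ge1$, $0<\delta\le1$, $r>0$ and $M\ge2$. Suppose that $u_1,\dots,u_M\in U$ satisfy*
$$B(u_i,u_j)\ge\max\{\delta,\ r|u_i-u_j|^2\}\qquad(i<j).$$
*Then $M\le C\delta^{-d/2}r^{-d\beta/2}$.*

*Proof* Put $t_i:=t(u_i)$. For $i\ne j$,
$$B_{ij}:=\langle b(t_i)-b(t_j),u_i-u_j\rangle=B(u_i,u_j)+B(u_j,u_i)\ge\max\{\delta,r|u_i-u_j|^2\}.$$
If $r>1$, then $B_{ij}\le\Lambda|t_i-t_j|\sqrt{B_{ij}/r}$ shows that the $t_i$ are $\sqrt{r\delta}/\Lambda$-separated. As $M\ge2$, this gives $M\le C(r\delta)^{-d/2}$, which suffices because $\beta<1$. If $r<\delta/(4m)$, the hypothesis also holds with $r=\delta/(4m)$. We may therefore assume $\delta/(4m)\le r\le1$.

Put $\varrho:=r^{1/\alpha}$ and split $T$ into at most $C\varrho^{-d}$ cubes of diameter at most $\varrho$. Group the $t_i$ by cube and by the face of $T$ containing them in its relative interior. Fix a group and a member $t_*$ of it.

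Let $y_i$ be the gradient of $t\mapsto\ell_t(u_i)$ along this face, evaluated at $t_*$. The same gradient vanishes at the maximizer $t_i$, so $|y_i|\le C\varrho^{\alpha-1}$. Within the group,
$$|b(t_i)-b(t_j)-Db(t_*)(t_i-t_j)|\le\Lambda\varrho^{\alpha-1}|t_i-t_j|.$$
With $\mu:=\Lambda^2\varrho^{\alpha-2}/2$, Young's inequality yields
$$B_{ij}\le\langle y_i-y_j,t_i-t_j\rangle+\mu|t_i-t_j|^2+\tfrac r2|u_i-u_j|^2.$$
The last term is at most $B_{ij}/2$, so the first two sum to at least $\delta/2$. Expanding the square, we obtain
$$|y_i-y_j+2\mu(t_i-t_j)|^2\ge2\mu\delta=\Lambda^2\varrho^{\alpha-2}\delta.$$
The points $y_i+2\mu(t_i-t_*)$ lie in a ball of radius $C\varrho^{\alpha-1}$ in $\mathbb R^d$. Hence the group has at most $(1+C\sqrt{r/\delta})^d\le C(r/\delta)^{d/2}$ members. There are at most $Cr^{-d/\alpha}$ groups, and $1/\alpha-1/2=\beta/2$. □

Let $G_t:=\{u\in Q\mid\ell_t(u)>\psi(u)\}$. This is the convex region on which the index $t$ improves the current grid.

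**Proposition 2** *For $0<\delta\le1$ and $V>0$, the set*
$$E(\delta,V):=\{u\in Q\mid h(u)-\psi(u)\ge\delta,\ |G_{t(u)}|\le V\}$$
*satisfies*
$$|E(\delta,V)|^{1+(2-\alpha)\theta_m}\le CV\bigl(L(\delta)^\lambda/\delta\bigr)^{\theta_m}.\tag{8}$$
*The constant does not depend on $\psi$.*

*Proof* We use induction on $m$, for all $\Lambda$ simultaneously. For $m=0$, the cube is a point of measure one, and $E(\delta,V)\neq\emptyset$ implies $V\ge1$.

Let $m\ge1$, and write $E=E(\delta,V)$, $\kappa=|E|$, $L=L(\delta)$. We may assume $\kappa>3V$, since otherwise (8) follows from $\kappa\le2^m$. With large constants $C_1,C_2$, define
$$Y:=\delta^{-1}(L^{5/2}/\kappa)^{2-\alpha},\qquad D:=C_1(V/\kappa)Y^{\theta_{m-1}},\qquad K:=C_2L^{5/2}/\kappa.$$
In this notation, (8) reads $\kappa/V\le CY^{\theta_m}$.

*Long regions.* Let $u\in E$ and $\operatorname{diam}G_{t(u)}>D/2$. Then $G_{t(u)}$ has width at least $D/(2\sqrt m)$ in some coordinate direction $j$. By the volume formula for cones, its slice $\{v_j=u_j\}$ has $(m-1)$-dimensional measure at most $CV/D$.

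Restrict $\ell_t$ and $\psi$ to this hyperplane. The maximizers are unchanged, and the norm of the coefficients at most doubles. The point $u$ belongs to the set $E(\delta,CV/D)$ of the restricted problem. By induction, the measure $\kappa'$ of that set satisfies
$$(\kappa')^{1+(2-\alpha)\theta_{m-1}}\le C\frac VD\Bigl(\frac{L^\lambda}{\delta}\Bigr)^{\theta_{m-1}}=\frac C{C_1}\,\kappa^{1+(2-\alpha)\theta_{m-1}}.$$
Integrate over $u_j$ and sum over $j$. For large $C_1$, the points under consideration have total measure at most $\kappa/3$. We discard them.

*Short regions.* Let $u$ be a remaining point. The convex function $\psi-\ell_{t(u)}$ is at most $-\delta$ at $u$ and nonnegative at distances exceeding $D/2$. It is therefore greater than $\delta$ at distances exceeding $D$. As $H\ge\psi$, we get $R_\delta(u)\le D$.

Let $k_0\le CL$ be the least integer with $2^{k_0}\delta\ge4\Lambda\sqrt m$. Discard also those $u$ for which
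$$R_{2^k\delta}(u)\ge2^{k/2}KD\quad\text{for some }k\in\{0,\dots,k_0\}.$$
By Lemma 1, their measure is at most $CL^{5/2}/K$, which is at most $\kappa/3$ for large $C_2$.

The set that is left has measure at least $\kappa/3$. In it we can successively choose $M:=\lceil\kappa/(3V)\rceil\ge2$ points with $u_j\notin G_{t(u_i)}$ for all $i<j$. Then
$$B(u_i,u_j)\ge h(u_j)-\psi(u_j)\ge\delta\qquad(i<j).$$
By (6), some $k\in\{0,\dots,k_0\}$ satisfies $B(u_i,u_j)\le2^k\delta<2B(u_i,u_j)$. Since $u_i$ was not discarded,
$$|u_i-u_j|^2\le2^kK^2D^2\le2K^2D^2B(u_i,u_j)/\delta.$$
Lemma 2 applies with $r=\delta/(2K^2D^2)$. Using $\alpha\beta=2-\alpha$, we find
$$\frac\kappa V\le C\delta^{-d/\alpha}(KD)^{d\beta}\le C\,Y^{d/\alpha+d\beta\theta_{m-1}}\Bigl(\frac V\kappa\Bigr)^{d\beta}.$$
By (5), this is the assertion. □

Define $\Phi(\varepsilon):=\varepsilon^{1+\theta}L(\varepsilon)^{-\lambda\theta}$ and $\Phi(0):=0$. This function is increasing. For every $c_0>0$ there is $c>0$, depending also on $c_0$, such that
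$$\Phi(K\varepsilon)\ge cK^{1+\theta}\Phi(\varepsilon)\qquad(K\ge c_0).\tag{9}$$

**Lemma 3** *If $m=s-1$ and $\psi\ge0$, then*
$$\sup_{t\in T}\int_Q(\ell_t-\psi)_+\ \ge\ c\,\Phi\Bigl(\int_Q(h-\psi)_+\Bigr).$$

*Proof* Call the left-hand side $\Gamma$ and the integral on the right $\eta$. We may assume $\eta>0$.

If $h(u)-\psi(u)\ge\delta$, concavity of $\ell_{t(u)}-\psi$ gives $\Gamma\ge\delta|G_{t(u)}|/s$. Hence $\{h-\psi\ge\delta\}=E(\delta,s\Gamma/\delta)$. With $\tau:=1+(2-\alpha)\theta$, Proposition 2 yields
$$|\{h-\psi\ge\delta\}|\le C\bigl(\Gamma L(\delta)^{\lambda\theta}\delta^{-1-\theta}\bigr)^{1/\tau}\qquad(0<\delta\le1).$$
Note that $h-\psi\le C$, and that $\tau<1+\theta$ because $\alpha>1$. Put $\delta_0:=c\eta$, with $c$ so small that $\delta_0\le1$ and $|Q|\delta_0\le\eta/2$. Integrating over the levels $\delta\ge\delta_0$ gives
$$\eta/2\le C\delta_0\bigl(\Gamma L(\delta_0)^{\lambda\theta}\delta_0^{-1-\theta}\bigr)^{1/\tau}.$$
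Thus $\Gamma\ge c\Phi(\delta_0)$, and (9) completes the proof. □

We can now prove the stopping criterion. It holds for every grid, however that grid was generated.

**Theorem 1** *Under (3), every $x\in X$ and every finite $I\subseteq T$ satisfy*
$$\gamma(x,I)\ge c\,\Phi(\varepsilon(x,I)).$$

*Proof* The error $\varepsilon=\varepsilon(x,I)$ is the probability that $\xi$ satisfies all inequalities from $I$ but violates one from $T$. Since $\sum_kk^{-2}<2$, there are a cone from Sect. 2.1 and a shell $\{k-1\le|z|<k\}$ whose intersection carries at least $\varepsilon/(4sk^2)$ of this probability.

In the coordinates of that cone, define the convex function
$$\psi(u):=\max\Bigl\{|\bar u|/k,\ \max_{t\in I}\ell_t(u)\Bigr\},$$
and put $\eta:=\int_Q(h-\psi)_+$. The selected part of the error event lies in $\{\psi(u)\le y<h(u)\}$. On the shell, (4) gives $w\le Ck^{s+1}e^{-(k-1)^2/2}$. Hence
$$\eta\ge cK_k\varepsilon,\qquad K_k:=k^{-s-3}e^{(k-1)^2/2}.$$

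Adding an index $t$ removes at least the set $\{\psi(u)<y<\ell_t(u)\}$, on which $w\ge ce^{-k^2/2}$. As $\inf_kK_k>0$, Lemma 3 and (9) give
$$\gamma(x,I)\ge ce^{-k^2/2}\Phi(\eta)\ge ce^{-k^2/2}K_k^{1+\theta}\,\Phi(\varepsilon).$$
Finally, $\inf_ke^{-k^2/2}K_k^{1+\theta}>0$ because $\theta>0$. □

For $N\ge2$, write $\rho_N:=N^{-1/\theta}(\ln N)^\lambda$.

**Corollary 1** *Assume (3). Starting from any grid, $N$ lower level steps at a fixed $x\in X$ produce a grid $I$ with $\varepsilon(x,I)\le C\rho_N$.*

*Proof* By Theorem 1, the successive errors satisfy
$$0\le\varepsilon_{k+1}\le\varepsilon_k-c\Phi(\varepsilon_k),\qquad\varepsilon_0\le1.\tag{10}$$
At most $C2^{j\theta}(j+1)^{\lambda\theta}$ of them lie in $(2^{-j-1},2^{-j}]$. Thus any accuracy $\varepsilon\le1$ is reached after at most $C(L(\varepsilon)^\lambda/\varepsilon)^\theta$ steps. Take for $\varepsilon$ a large constant multiple of $\rho_N$. □

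**Corollary 2** *Assume (3). Let $X$ be compact and convex, let $f$ be continuous and convex, and let $\{(x,z)\in X\times\mathbb R^s\mid g(x,z,t)\le0\}$ be convex for each $t$. Suppose that $\varphi(\hat x,T)\ge\hat p>p$ for some $\hat x\in X$. Then there is a grid $I$ of at most $(n+1)N$ points with*
$$\operatorname{val}(T)-\operatorname{val}(I)\le C\rho_N,$$
*where $C$ depends also on $p$, $\hat p$ and $\max_Xf-\min_Xf$.*

*Proof* Each $\varphi(\cdot,I)$ is upper semicontinuous by Fatou's lemma. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa 1995). We claim that
$$x\in X,\quad\varphi(x,T)\ge p-\varepsilon\quad\Longrightarrow\quad f(x)\ge\operatorname{val}(T)-C\varepsilon.\tag{11}$$
For small $\varepsilon$ we have $\ln\varphi(x,T)\ge\ln p-2\varepsilon/p$. Then $(1-\tau)x+\tau\hat x$ is feasible for $\tau=2\varepsilon/(p\ln(\hat p/p))$, and (11) follows from convexity of $f$. For larger $\varepsilon$, it follows from boundedness of $f$.

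Let $X':=\{x\in X\mid f(x)\le\operatorname{val}(T)-C'\rho_N\}$ with $C'$ large. By Corollary 1 and (11), every $x\in X'$ has a grid $I$ of at most $N$ points with $\varphi(x,I)<p$. So the compact convex sets $\{x\in X'\mid\varphi(x,I)\ge p\}$, $\#I\le N$, have empty intersection. By Helly's theorem, some $n+1$ of them already have empty intersection. Take the union of their grids. □

**Remark 1** The grid enters the proof of Theorem 1 only through the convex function $\psi$. The theorem therefore extends to a finite union of systems of the form (3): apply the proof to the system responsible for the largest part of the error. The constant then depends on the number of systems. This covers data that are only piecewise $C^\alpha$ in time.

**Remark 2** Affinity in $z$ cannot be weakened to convexity. Let $d=1$, $s\ge3$ and $\delta=k^{-\alpha}$, with $k$ large. Choose at least $c\delta^{-(s-1)/2}\ge k$ disjoint balls of radius $\sqrt\delta$ centered at points $z_j$ of the unit sphere. Distribute them evenly among classes $i(j)\in\{0,\dots,k-1\}$, and put
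$$g(z,t):=|z|^2-1+c\delta\sum_j\chi(kt-i(j))\,\tilde\chi\bigl((z-z_j)/\sqrt\delta\bigr).$$
Here $\chi,\tilde\chi\ge0$ are smooth bumps in $(0,1)$ and in the unit ball, with $\tilde\chi(0)>0$. For small $c$, this function is convex in $z$, and $g(z,\cdot)-|z|^2$ is uniformly bounded in $C^\alpha$. Each ball contributes at least $c\delta^{(s+1)/2}$ to the error unless the grid meets the time interval of its class. So every grid of at most $k/2$ points has error at least $ck^{-\alpha}$.

## 4 An application to reservoir sizing

### 4.1 Reservoir model

Let a reservoir have level $x-\langle A(t),\xi\rangle$ at time $t$, where $\xi\sim\mathcal N(0,I_s)$ and $\|A\|_\alpha\le\Lambda$. For $p\in(1/2,1)$, we seek the smallest safe reserve:
$$\min\{x\in[1,\hat x]\mid\mathbb P(\langle A(t),\xi\rangle\le x\ \ \forall t\in T)\ge p\}.\tag{12}$$
Here $\hat x$ is the smallest number in $[2,\infty)$ with $\mathbb P(\Lambda|\xi|\le\hat x)\ge(1+p)/2$. We continue to allow $d\ge1$, and constants may now depend on $p$. The hypotheses of Corollary 2 hold with $a(x,t)=A(t)/x$.

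The Gaussian density decreases along rays, so $\mathbb P(\xi\in KS)\le K^s\,\mathbb P(\xi\in S)$ for every Borel set $S$ and every $K\ge1$. Consequently,
$$x^{-s}\varphi(x,I)\ \text{ and }\ x^{-s}\varepsilon(x,I)\ \text{ are nonincreasing in }x.\tag{13}$$

**Theorem 2** *Applied to (12), the algorithm of Sect. 2.3 satisfies $0\le\operatorname{val}(T)-x^N\le C\rho_N$ for all $N\ge2$.*

*Proof* For $k\ge1$, the iterates $x^k=\operatorname{val}(I_k)\le\operatorname{val}(T)$ are nondecreasing. Put $\varepsilon_k:=(x^k)^{-s}\varepsilon(x^k,I_k)$. By (13) and Theorem 1,
$$\varepsilon_{k+1}\le(x^k)^{-s}\varepsilon(x^k,I_{k+1})\le\varepsilon_k-c\Phi(\varepsilon_k).$$
This is the recursion (10), so $\varphi(x^N,T)\ge p-C\rho_N$. Now apply (11). □

### 4.2 Worst-case instances

The hard instances are trigonometric. Their frequencies are chosen so that each coordinate completes a period while the preceding one moves by one unit of the required resolution. From now on, $Q=[-1,1]^{s-1}$.

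**Lemma 4** *Let $s>d$ and $0<\delta\le1$. There are a convex quadratic function $\Pi$ and affine functions $\ell_t\le\Pi$ on $\mathbb R^{s-1}$, $t\in\mathbb R^d$, with the following properties.*

*(i) The coefficients of $\ell_t$ have $C^\alpha$ norm at most $C$ on $\mathbb R^d$.*

*(ii) If at most $c\delta^{-\underline\theta}$ affine functions are bounded above by $\Pi$ on $Q$, then their maximum is at most $\max_{t\in T}\ell_t-\delta$ on at least half of $Q$.*

*The constants depend only on $s,d,\alpha$.*

*Proof* First let $d=1$, $m=s-1$ and $q=1-\alpha/2$. Define
$$\nu_j:=\delta^{-(1-q^{j-1})/\alpha},\qquad r_j:=\nu_j^{-\alpha},\qquad y_j(t):=\cos(2\pi\nu_jt).$$
Then $\nu_1=1$ and
$$\nu_j/\nu_{j+1}=\delta^{q^{j-1}/2}=\sqrt{\delta/r_j}\le1.\tag{14}$$
Put
$$\Pi(u):=\frac12\sum_{j=1}^mr_ju_j^2,\qquad\ell_t(u):=\Pi(u)-\frac12\sum_{j=1}^mr_j\bigl(u_j-y_j(t)\bigr)^2.$$
The function $\ell_t$ is affine. Its coefficients are sums of at most $m$ terms $\nu_j^{-\alpha}F(\nu_jt)$, with fixed smooth periodic functions $F$ and $\nu_j\ge1$. This proves (i).

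Given $u\in Q$, we construct intervals $[0,1]=J_1\supseteq\dots\supseteq J_{m+1}$ with $|J_j|=1/\nu_j$. As $J_j$ is a full period of $y_j$, it contains a point where $y_j=u_j$. Let $J_{j+1}$ be a subinterval containing that point. For $t\in J_{m+1}$, (14) gives $|y_j(t)-u_j|\le2\pi\sqrt{\delta/r_j}$ for every $j$. Hence
$$\max_{t\in T}\ell_t\ge\Pi-C_0\delta\quad\text{on }Q,\qquad C_0:=2\pi^2(s-1).$$

Now let $\ell$ be affine with $\ell\le\Pi$ on $Q$, and put $S:=\{u\in Q\mid\Pi(u)-\ell(u)\le(C_0+1)\delta\}$. For $u,v\in S$, evaluation at the midpoint gives
$$0\le(C_0+1)\delta-\frac18\sum_jr_j(u_j-v_j)^2.$$
Therefore
$$|S|\le C\prod_{j=1}^m\sqrt{\delta/r_j}=C/\nu_{m+1}=C\delta^{\underline\theta}.$$
A union of $c\delta^{-\underline\theta}$ such sets covers at most half of $Q$, which proves (ii).

For general $d$, take $m=\lfloor(s-1)/d\rfloor$ and add $d$ copies of this construction. Each copy uses its own component of $t$ and its own $m$ components of $u$. The errors add and the bounds on the side lengths of $S$ multiply, so again $|S|\le C\nu_{m+1}^{-d}=C\delta^{\underline\theta}$. □

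**Theorem 3** *Let $s>d$ and $p\in(1/2,1)$. There are constants $\Lambda$ and $c>0$, depending only on $s,d,\alpha,p$, with the following properties.*

*(a) For every $N\ge1$ there is an instance of (12) on which every grid $I$ of at most $N$ points satisfies*
$$\min_{x\in[1,\hat x]}\varepsilon(x,I)\ge cN^{-1/\underline\theta},\qquad\operatorname{val}(T)-\operatorname{val}(I)\ge cN^{-1/\underline\theta}.$$

*(b) There is a single instance on which both bounds hold for all $N\ge2$, with the additional factor $(\ln N)^{-5(s+1)}$ on the right.*

*Proof* (a) Apply Lemma 4 with $\delta=(c/N)^{1/\underline\theta}$, and define $A$ by
$$\langle A(t),\bar u\rangle=\ell_t(u)+C_1.$$
Choose $C_1$ so large that $\ell_t+C_1\ge2$ on $Q$ and $\mathbb P(\langle A(t),\xi\rangle\le2)<p$. The latter is possible because $p>1/2$. This fixes $\Lambda$ and ensures $x^*:=\operatorname{val}(T)\ge2$.

Let $h=\max_T\ell_t$. By (ii), for at least half of all $u\in Q$, every $y$ with
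$$h(u)+C_1-\delta\le xy<h(u)+C_1$$
gives a scenario that the grid accepts and the full system rejects. On this set the density (4) is bounded below, uniformly in $x\in[1,\hat x]$. Hence $\varepsilon(x,I)\ge c\delta$.

In particular, $\varphi(x^*,I)\ge p+c\delta$. By (13), the point $\max\{1,\ x^*(1+c\delta/p)^{-1/s}\}$ is feasible for the grid $I$. This gives the bound on the optimal value.

(b) We place the instances for $\delta=2^{-k}$, $k\ge1$, side by side. Let $\ell_t^{(k)}$ be the corresponding families from Lemma 4. Put
$$z_k:=\tfrac12k^{-4}e_1,\qquad\sigma_k:=c_1k^{-5},\qquad Q_k:=z_k+\sigma_kQ,$$
and $z_\infty:=0$, $\sigma_\infty:=0$. For small $c_1$, we have $Q_k\subseteq Q$ and
$$\sqrt s\,\max\{\sigma_k,\sigma_l\}\le|z_k-z_l|/4\qquad(l\ne k,\ 1\le l\le\infty).\tag{15}$$
Define affine functions
$$F^k_t(u):=\langle z_k,u\rangle-\tfrac12|z_k|^2+c_2\sigma_k^2\,\ell_t^{(k)}\bigl((u-z_k)/\sigma_k\bigr),\qquad F^\infty_t:=0.$$
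Their coefficients have $C^\alpha$ norm at most $Ck^{-4}$ in $t$. For $u\in Q_k$, $l\ne k$ and any $t,t'$, (15) gives
$$F^k_t(u)-F^l_{t'}(u)\ge\tfrac12\bigl(|u-z_l|^2-|u-z_k|^2\bigr)-Cc_2|z_k-z_l|^2\ge\bigl(\tfrac14-Cc_2\bigr)|z_k-z_l|^2.\tag{16}$$
Fix $c_2>0$ so small that the right-hand side is positive.

Let $\tau_k$ map $[1/(k+1),1/k]$ affinely onto $[-1,2]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,2)$ and equal to one on $[0,1]$. Writing $t=(t_1,\dots,t_d)$, set
$$\ell_t:=\chi(\tau_k(t_1))\,F^k_{(\tau_k(t_1),t_2,\dots,t_d)}\qquad\text{for }t_1\in[1/(k+1),1/k],$$
and $\ell_t:=0$ for $t_1=0$. The $k$th piece has $C^1$ norm at most $Ck^{-2}$ and $C^\alpha$ norm at most $Ck^{2\alpha-4}\le C$. The pieces have disjoint supports, so the whole family has $C^\alpha$ norm at most $C$.

By (16), on $Q_k$ every $\ell_t$ is bounded above by some $F^k_{t'}$. Conversely, every $F^k_{t'}$ with $t'\in T$ occurs in the family. After undoing the rescaling, we can therefore apply (ii). Every grid of at most $c2^{k\underline\theta}$ points satisfies
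$$\max_{t\in I}\ell_t\le\max_{t\in T}\ell_t-c_2\sigma_k^22^{-k}$$
on at least half of $Q_k$. Define $A$ as in (a). The argument given there bounds both errors from below by $c\sigma_k^{s+1}2^{-k}$. It remains to take the least $k\ge1$ with $N\le c2^{k\underline\theta}$. □

**Corollary 3** *Let $d=1$. On the instance of Theorem 3(b), both the best $N$-point grids and the algorithm of Sect. 2.3 have optimal value error*
$$N^{-1/\theta+o(1)},\qquad\frac1\theta=\frac{\alpha}{1-(1-\alpha/2)^{s-1}}.$$
*Moreover, the exponent $1+\theta$ in Theorem 1 cannot be decreased.*

*Proof* For $d=1$ we have $\omega=1-\alpha/2$, so $\theta=\underline\theta$. The first claim follows from Theorems 2 and 3. An inequality $\gamma\ge c\varepsilon^{1+\theta'}$ with $0<\theta'<\theta$ would give errors $O(N^{-1/\theta'})$ by the proof of Corollary 1, contradicting Theorem 3. □

## Conclusions

For Gaussian affine constraints (3) on an interval, we have found the optimal worst-case order of grid discretization, up to logarithms. At a fixed decision, and on the reservoir problem (12), no selection rule has a better exponent than that of Berthold et al. The advantage over uniform grids, measured in the exponent of the grid size, is exactly $(1-\alpha/2)^{s-1}/\alpha$. These are worst-case statements with constants depending on $s$, so they are compatible with large savings on particular smooth examples.

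For $2\le d<s$, we have only shown that the advantage lies between $(d/\alpha)\,\omega^{s-1}$ and $(d/\alpha)(1-\alpha/2)^{\lfloor(s-1)/d\rfloor}$. Its exact value remains open, as does the need for the logarithm in $\rho_N$. For decisions of higher dimension, Corollary 2 shows that good grids exist, but we claim no rate for the alternating algorithm.

## References

Arya S, da Fonseca GD, Mount DM (2023) Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648

Azaïs JM, Chassan M (2020) Discretization error for the maximum of a Gaussian field. Stoch Process Appl 130:545–559

Bárány I, Larman DG (1988) Convex bodies, economic cap coverings, random polytopes. Mathematika 35:274–291

Berthold H, Heitsch H, Henrion R, Schwientek J (2022) On the algorithmic solution of optimization problems subject to probabilistic/robust (probust) constraints. Math Methods Oper Res 96:1–37

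Bisewski K, Crommelin D, Mandjes M (2017) Controlling the time discretization bias for the supremum of Brownian motion. arXiv:1705.06567

De A, Nadimpalli S, Servedio RA (2023) Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. J Approx Theory 10:227–236

Kamenev GK (2000) On the approximation properties of nonsmooth convex disks. Comput Math Math Phys 40(10)

Miller GL, Peng R, Xu SC (2013) Parallel graph decompositions using random shifts. In: Proceedings of SPAA 2013, pp 196–203

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346

Prékopa A (1995) Stochastic programming. Kluwer, Dordrecht

Still G (2001) Discretization in semi-infinite programming: the rate of convergence. Math Program 91:53–69
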